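# Stability of MMD-GAN Training without Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD-GAN trains a generator against a learned kernel. Wang, Sun and Halgamuge showed that this training is locally exponentially stable for both attractive and repulsive discriminator losses, provided that the generator reproduces the data exactly. They left the non-realizable case open. We settle it for analytic models and data close to a regular point of the model. First, with the attractive loss, stable equilibria exist and gradient descent converges, even when the discriminator learns much faster than the generator. For Gaussian kernels, regular discriminators and almost every sufficiently large training set, the convergence and the stability are exponential. Second, no other loss in the family has this guarantee: an arbitrarily small misspecification can remove every equilibrium near the fit. Third, a weight decay of the order of the misspecification restores exponential stability for every loss, and this order is optimal.

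## 1 Introduction

In MMD-GAN (Li et al., 2017; Bińkowski et al., 2018), the generator minimizes a maximum mean discrepancy (MMD) whose kernel is shaped by a discriminator. Wang et al. (2019) placed the discriminator loss in a family indexed by $\lambda\in\mathbb R$. The usual *attractive* loss has $\lambda=-1$, and their *repulsive* loss has $\lambda=1$. Their Proposition 1 treats all these losses alike: a generator that matches the data forms an exponentially stable equilibrium with any discriminator.

An exact match is rare, since even a correctly specified model is trained on a finite sample. Without a match, the discriminator keeps moving and the continuum of equilibria breaks up. On the evidence of a simulation, Wang et al. suggested that both losses may remain locally stable, and left the proof open.

We show that the two losses behave differently. Let $\varepsilon$ be the size of the misspecification. Under every loss, the generator approaches an $O(\varepsilon)$ neighborhood of the fit exponentially fast. Convergence to an equilibrium, however, is guaranteed exactly when $\lambda=-1$ or the discriminator has a single bounded parameter. In those cases, for $\lambda\neq0$, we recover exponential stability for almost every training set. The existence and the nondegeneracy of the equilibria are both conclusions of the analysis.

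Section 2 fixes the model and Section 3 states the main proposition. Section 4 stabilizes the remaining losses, and Section 5 gives the counterexamples. Section 6 relates the results to earlier work. The proofs of the positive results are in the appendices.

## 2 MMD-GAN

Let $\mathcal X\subset\mathbb R^m$ be compact and convex, with nonempty interior $\mathcal X^\circ$, and let $P$ be the data distribution on $\mathcal X$. The generator $G_\theta$, $\theta\in\mathbb R^p$, maps a latent variable with compact support $\mathcal Z$ into $\mathcal X$. Its output has law $Q_\theta$. The discriminator $D_\psi:\mathcal X\to\mathbb R^d$ has parameters in a nonempty compact semialgebraic set $\Psi\subset\mathbb R^q$. This allows clipped weights, unit-norm weights and constraints on singular values.

Let $k$ be a real-analytic positive definite kernel with feature map $\phi$. Put $k_\psi(x,x')=k(D_\psi x,D_\psi x')$ and $\mu_\psi(Q)=\int\phi(D_\psi x)\,Q(dx)$, extended linearly to signed measures. The losses of Wang et al. (2019) are

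$$
L_G=\|\mu_\psi(P-Q_\theta)\|^2,\qquad 
L_D=\lambda\,\mathbb E_{P\otimes P}k_\psi-(\lambda-1)\,\mathbb E_{P\otimes Q_\theta}k_\psi-\mathbb E_{Q_\theta\otimes Q_\theta}k_\psi .
$$

Expanding the square gives

$$
L_D=-L_G+(1+\lambda)R,\qquad R=\langle\mu_\psi(P),\mu_\psi(P-Q_\theta)\rangle. \tag{1}
$$

A *trajectory* with learning rates $\alpha,\beta>0$ is a sequence $w_t=(\theta_t,\psi_t)$ with $\psi_0\in\Psi$ and

$$
\theta_{t+1}=\theta_t-\alpha\nabla_\theta L_G(w_t),\qquad 
\psi_{t+1}\in\operatorname{Proj}_\Psi\big(\psi_t-\beta\nabla_\psi L_D(w_t)\big). \tag{2}
$$

A point $\bar w$ is an *equilibrium* if the constant sequence $\bar w$ is a trajectory. The projection has a closed graph, so limits of trajectories are equilibria.

An equilibrium is *stable* if trajectories that start sufficiently close to it remain in any prescribed neighborhood. It is *exponentially stable* if there are $C'$ and $\tau<1$ such that every trajectory starting near $\bar w$ has a limit $w_\infty$, with

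$$|w_t-w_\infty|\le C'\tau^t|w_0-\bar w|.$$

As in Nagarajan and Kolter (2017) and Wang et al. (2019), the limit may be a neighboring equilibrium.

## 3 Stability without Realizability

### 3.1 Assumptions

Fix a reference generator $\theta^*$. We do not assume $P=Q_{\theta^*}$.

**Assumption 1.** $G$ is real-analytic near $\{\theta^*\}\times\mathcal Z$, and $D$ is real-analytic near $\Psi\times\mathcal X$.

**Assumption 2.** There is an analytic submersion $u$ from a neighborhood of $\theta^*$ to $\mathbb R^r$, with $u(\theta^*)=0$, such that:

- (a) $Q_\theta=Q_{\theta^*}$ whenever $u(\theta)=0$, and $\ker\partial_\theta\mu_\psi(Q_\theta)|_{\theta^*}=\ker u'(\theta^*)$ for all $\psi\in\Psi$;
- (b) $Q_\theta$ depends only on $u(\theta)$.

Thus $u$ collects the effective parameters of the generator. If $\partial_\theta\mu_\psi(Q_\theta)|_{\theta^*}$ is injective for every $\psi\in\Psi$, take $u=\theta-\theta^*$. Condition (a) is implicit in the proof of Wang et al. Appendix C shows that neither condition can be dropped.

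The next assumption is used only for the exponential rate on training sets.

**Assumption 3.** The kernel $k$ is Gaussian. Each point of $\Psi$ has a neighborhood in $\mathbb R^q$ with analytic coordinates $(v,s)$ in which both $k_\psi$ and the condition $\psi\in\Psi$ depend only on $v$. In these coordinates, $\partial_{\dot v}k_\psi\not\equiv0$ for every direction $\dot v\ne0$.

The coordinate $s$ accounts for symmetries such as rotations of the output. For example, Assumption 3 holds with $v=W^\top W$ for the injective linear maps $x\mapsto Wx$ whose singular values lie in a fixed compact interval of $(0,\infty)$.

Choose $\delta>0$ so that Assumptions 1 and 2 persist on the closed $\delta$-neighborhood $\Psi_\delta$ of $\Psi$. Define

$$
\varepsilon=\varepsilon(P)=\max_{0\le j\le2}\ \sup_{\psi\in\Psi_\delta}\|\partial_\psi^j\mu_\psi(P-Q_{\theta^*})\|,\qquad \ell=|1+\lambda|+\varepsilon .
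$$

Constants $c,c_0,C,C_1,K,\rho$ depend only on the model, and not on $P,\lambda,\alpha,\beta$. Let $B$ be the closed ball of a sufficiently small radius $\rho$ around $\theta^*$. A trajectory *stays in $B$* if every $\theta_t$ belongs to $B$.

The integrands defining $\varepsilon$ are Lipschitz in $x$, so $\varepsilon\le CW_1(P,Q_{\theta^*})$. If $\hat P_n$ is the empirical distribution of $n$ independent samples from $P_0$, then

$$
\mathbb E\,|\varepsilon(\hat P_n)-\varepsilon(P_0)|^2\le C/n. \tag{3}
$$

Indeed, Sobolev embedding on finitely many balls bounds the $C^2$ norm of $\psi\mapsto\mu_\psi(\hat P_n-P_0)$ by a Hilbert norm. In that norm, this function is an average of bounded, independent, centered terms.

### 3.2 Drift of the Discriminator

For small $\varepsilon$, the generator has a unique best response $u=\hat u(\psi)$ near $0$ (Lemma A.1). Once the generator is close to it, the discriminator approximately follows $-g$, where

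$$g(\psi)=(\nabla_\psi L_D)(\hat u(\psi),\psi).$$

There are two cases in which $g=\nabla\Pi$ for an analytic function $\Pi$ on the interior of $\Psi_\delta$.

- If $\lambda=-1$, take $\Pi(\psi)=-L_G(\hat u(\psi),\psi)$. This works because $\nabla_uL_G=0$ at $\hat u$.
- If $q=1$, take an antiderivative of $g$.

In these cases, call $(\theta,\psi)$ *optimal* if $\psi$ minimizes $\Pi$ on $\Psi$, $\theta$ is interior to $B$, and $u(\theta)=\hat u(\psi)$. Optimal points exist, since $\Psi$ is compact, $\hat u=O(\varepsilon)$ and $u$ is a submersion.

### 3.3 Main Proposition

**Proposition 1.** *Under Assumptions 1 and 2, there are $\rho,c,c_0,K>0$ such that the following holds whenever $\varepsilon\le c_0$ and $\alpha\le c_0$.*

1. *(Every loss.) For an arbitrary sequence $\psi_t\in\Psi$, the generator update in (2) satisfies*
$$|u(\theta_t)|\le(1-c\alpha)^t|u(\theta_0)|+K\varepsilon$$
*while it remains in $B$. It never leaves $B$ if $|\theta_0-\theta^*|\le c_0$ and either $u$ is affine or $\varepsilon=0$. If $\varepsilon=0$, then for all $\lambda$ and $\beta$, every trajectory that stays in $B$ converges geometrically, and every $(\theta^*,\psi)$ is exponentially stable.*

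2. *(Convergence and stability.) Suppose that $\varepsilon>0$, that $\lambda=-1$ or $q=1$, and that*
$$\beta\,\ell\,\varepsilon\le c_0\,\alpha. \tag{4}$$
*Then every trajectory that stays in $B$ has finite length and converges to an equilibrium, whatever its initial discriminator. Every optimal point is a stable equilibrium.*

3. *(Exponential stability.) Suppose also that Assumption 3 holds, that $\lambda\ne0$, and that $n\ge2(2p+2q+1)^2$. There is a Lebesgue-null subset of $\mathcal X^n$ such that the following holds for every $(x_1,\dots,x_n)$ outside it. If $P=\frac1n\sum_i\delta_{x_i}$ satisfies the hypotheses of Part 2, then every trajectory that stays in $B$ converges geometrically, and every optimal point is exponentially stable.*

The case $\varepsilon=0$ of Part 1 is the proposition of Wang et al., for finite learning rates. Their gradient-flow statement follows as a limit (Appendix A.1). The bound on $u(\theta_t)$ also covers their bounded kernel, which changes only the discriminator's update.

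For the attractive loss, (4) reads $\beta/\alpha\le c_0\varepsilon^{-2}$. As an application, suppose that Assumptions 1–3 hold, that $u$ is affine and that $\beta\le\alpha/c_0$. Draw the training set from a density $P_0$ with $\varepsilon(P_0)\le c_0/2$. By (3), with probability $1-O(1/n)$, attractive training converges geometrically from every $\theta_0$ within $c_0$ of $\theta^*$ and every $\psi_0\in\Psi$.

## 4 Regularization of the Discriminator

For the other losses, $g$ need not be a gradient. It is small, however, so a weak penalty suffices to control it.

**Proposition 2.** *Let Assumptions 1 and 2 hold, let $\Psi$ be convex, and let $0<\varepsilon\le c_0$ and $\alpha\le c_0$. Fix any $\lambda$ and any $\psi^\circ\in\Psi$, and add $\frac\gamma2|\psi-\psi^\circ|^2$ to $L_D$. There is $C_1$ such that, if $\gamma\ge C_1\ell\varepsilon$ and $\beta\le1/\gamma$, then:*

1. *Equilibria exist in $B\times\Psi$. They all have the same value $(\bar u,\bar\psi)$ of $(u,\psi)$, and $|\bar\psi-\psi^\circ|\le C\ell\varepsilon/\gamma$.*
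2. *Every trajectory that stays in $B$ converges geometrically with ratio $1-\frac12\min(c\alpha,\beta\gamma)$. Every equilibrium with $\theta$ interior to $B$ is exponentially stable.*

No relation between $\alpha$ and $\beta$ is required. The proof is in Appendix B.

## 5 Counterexamples

Both examples use $k(a,b)=e^{-|a-b|^2/2}$, invertible linear discriminators, $\mathcal X=[-2,2]^m$, $\theta^*=0$ and $u=\theta$. We use the standard fact that a fixed point of a $C^1$ map is unstable if the Jacobian has an eigenvalue of modulus greater than one.

### 5.1 Losses with $\lambda\neq-1$

Let $Z$ be Bernoulli with mean $1/3$, and let $G_\theta(z)=z\,(1,\theta)$. The data distribution is

$$P_\xi=(\tfrac23-\xi)\,\delta_{(0,0)}+(\tfrac13+\xi)\,\delta_{(1,0)},$$

so $\varepsilon$ is a constant multiple of $|\xi|$. For $\psi$ near the unit disc, put $\eta=1/100$ and

$$
A=3\psi_1+\psi_1\psi_2+\tfrac14|\psi|^2-\tfrac14|\psi|^4,\quad 
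a=\tfrac12-2\eta^2A,\quad b=\eta(2+\psi_1),\quad h=\frac{2+\psi_1}{3+2\psi_2}.
$$

Define

$$
D_\psi(x)=\Sigma^{1/2}x,\qquad \Sigma=\begin{pmatrix}-2\log a&b/a\\ b/a&h\end{pmatrix}.
$$

On the disc, $|A|<4$, $\Sigma_{11}>1$, $\Sigma_{22}\ge1/5$ and $|\Sigma_{12}|<0.07$, so $\Sigma$ is positive definite. Assumptions 1–3 hold, because $\|\partial_\theta\mu_\psi(Q_\theta)\|^2=h/9$ and $\psi\mapsto(b,h)$ is an immersion.

**Proposition 3.** *Fix $\lambda\ne-1$, let $\xi\ne0$ be sufficiently small, and put $\chi=\frac23\eta^2(1+\lambda)\xi$. For all $\alpha,\beta>0$:*

1. *If $\Psi$ is the unit circle, there is no equilibrium in $B\times\Psi$.*
2. *If $\Psi$ is the unit disc and $\chi>0$, every equilibrium in $B\times\Psi$ is unstable. This remains true after adding $\frac\gamma2|\psi|^2$ to $L_D$ with $0\le\gamma\le\chi/4$.*

*Proof.* Write $x=(1,0)$ and $x_\theta=(1,\theta)$. Then

$$P_\xi-Q_\theta=-\xi\delta_0+(\tfrac13+\xi)\delta_x-\tfrac13\delta_{x_\theta}.$$

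The kernel values are $k_\psi(0,x)=a$, $k_\psi(0,x_\theta)=a-b\theta+O(\theta^2)$ and $k_\psi(x,x_\theta)=e^{-h\theta^2/2}$. Hence

$$
L_G=2(1-a)\xi^2-\tfrac23b\,\xi\theta+\tfrac19h\,\theta^2+O_3,\qquad 
R=\tfrac13(a-1)\xi+\tfrac29b\,\theta+O_2,
$$

where $O_j$ is analytic and vanishes to order $j$ in $(\theta,\xi)$.

Substitute $\theta=3\eta\xi\vartheta$ and use (1), taking $\gamma=0$ in the first case. Before projection, the increments in (2) are

$$
\Delta\vartheta=\alpha\big[-\tfrac29h\,(\vartheta-3-2\psi_2)+O(\xi)\big],\qquad
\Delta\psi=\beta\chi\big[\nabla A-(\vartheta,0)-\tfrac\gamma\chi\psi+O(\xi)\big].
$$

The errors are $O(\xi)$ in $C^1$ for bounded $\vartheta$, with constants that depend on $\lambda$ but not on $\alpha,\beta,\gamma$.

At an equilibrium in $B\times\Psi$, Lemma A.1 shows that $\vartheta$ is bounded. Thus $\vartheta=3+2\psi_2+O(\xi)$, and the second bracket equals

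$$
(-\psi_2,\psi_1)+(\omega-|\psi|^2)\psi+O(\xi),\qquad \omega=\tfrac12-\tfrac\gamma\chi\in[\tfrac14,\tfrac12]. \tag{5}
$$

On the unit circle, the tangential component of (5) is $1+O(\xi)\ne0$. This proves the first claim. It also excludes equilibria on the boundary of the disc.

At an interior equilibrium, (5) vanishes, so $\psi=O(\xi)$. The Jacobian of the update is then $I+M$, where

$$
M=\operatorname{diag}\big(\tfrac4{27}\alpha,\ \beta\chi,\ \beta\chi\big)\left[\begin{pmatrix}-1&0&2\\-1&\omega&1\\0&1&\omega\end{pmatrix}+O(\xi)\right].
$$

The inner matrix has principal $2\times2$ minors $-\omega$, $-\omega$ and $\omega^2-1$. They remain negative under the perturbation and under positive scaling of the rows. The characteristic polynomial of $M$ therefore has a negative coefficient.

A real monic polynomial whose roots all have nonpositive real part has nonnegative coefficients. So $M$ has an eigenvalue with positive real part, and $I+M$ has one of modulus greater than one. ∎

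By Part 1 of Proposition 1, trajectories with $|\theta_0|\le c_0$ and $\alpha\le c_0$ stay in $B$. On the circle, none of them converges. Unused coordinates extend the example to every $q\ge2$. Thus **Part 2 holds for all models exactly when $\lambda=-1$ or $q=1$**. The disc shows that the order of $\gamma$ in Proposition 2 is optimal for each fixed $\lambda\neq-1$.

Sampling alone produces the failure. Draw $n$ points from the realizable distribution $Q_0$, with $n$ not divisible by $3$. Their empirical distribution is $P_\xi$ with $\xi\ne0$, so the first claim applies with probability tending to one.

The failure is also robust. The functions $\partial_\theta L_G$ and the tangential derivative of $L_D$ have no common zero on the compact set $B\times\Psi$. This persists for all $P$ weakly close to $P_\xi$, including densities. Finally, parametrizing the circle by an angle in $\mathbb R$ gives an unconstrained example, so compactness of $\Psi$ matters when $q=1$.

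### 5.2 Limits of the Attractive Loss

Let $G_\theta\equiv(\theta,\theta^2,0)$ and $P=\delta_{(0,0,-\xi)}$, with $0<\xi\le1$. Let $\Psi=[-1,1]$ and

$$D_\psi(x)=\Big(\tfrac{x_1+\psi x_3}{\sqrt2},\ \tfrac{x_2-2x_3}2,\ \sqrt{1-\psi^2/4}\;x_3\Big).$$

Here $\varepsilon$ is comparable to $\xi$.

**Proposition 4.** *For $\lambda=-1$, the only equilibrium is $(0,0)$. It is unstable if $\beta\xi^2>2\alpha(1-2\xi)$.*

So the order $\varepsilon^{-2}$ of the admissible ratio $\beta/\alpha$ is optimal. Some bound on $\varepsilon$ is also necessary, since for $\xi\ge1/2$ no learning rates give a stable equilibrium.

*Proof.* We have $L_G=2-2e^{-E/2}$, where

$$E=\tfrac14\theta^4+(\tfrac12-\xi)\theta^2+\xi\theta\psi+\xi^2(2+\tfrac14\psi^2).$$

At an equilibrium, $E_\theta=\theta^3+(1-2\xi)\theta+\xi\psi=0$. This forces $\theta^2<1+2\xi$, since otherwise $|\xi\psi|\ge2$. It also gives $E_\psi=\frac12\xi\theta(1+2\xi-\theta^2)$, which has the sign of $\theta$. An interior equilibrium is therefore $(0,0)$.

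An equilibrium with $\psi=1$ would need $\theta\ge0$. But then

$$E_\theta=(1-\xi)(\theta^3+\theta)+\xi(\theta^3-\theta+1)>0.$$

The case $\psi=-1$ is symmetric. At $(0,0)$, the Jacobian of (2) has trace $2+e^{-\xi^2}\big(\frac12\beta\xi^2-\alpha(1-2\xi)\big)$, which exceeds $2$. ∎

## 6 Discussion

The closest earlier result is that of Wang et al. (2019), which builds on Nagarajan and Kolter (2017). Mehrjou et al. (2019) extended it to a loss with witness points, still under realizability. Becker et al. (2023) analyze local convergence when the discriminator lies in a fixed kernel space. Kang et al. (2026) study parametric MMD minimization without an adversarial discriminator. Farnia and Ozdaglar (2020) showed that non-realizable GANs can lack Nash equilibria. In Proposition 3 even stationary points are absent near the fit, although the attractive loss converges on the same model and data.

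General results on zero-sum games give local exponential stability at an equilibrium that is assumed to exist and to be nondegenerate (Fiez and Ratliff, 2020; Li et al., 2022). Chen et al. (2021) prove convergence for nonconvex–strongly-concave games, at a rate governed by an assumed Łojasiewicz exponent. Our Lyapunov function is a reweighted form of theirs, and the finite-length argument follows Attouch et al. (2013). The additions in Part 2 are the MMD estimates that lead to (4), and the treatment of losses that are not zero-sum.

Part 3 establishes the nondegeneracy that those rates require. Its stratification argument is in the spirit of Drusvyatskiy et al. (2016), who perturb an optimization problem by arbitrary linear terms. Here only the training points may move. Showing that they provide enough perturbations uses a theorem of Ax (1971) and the dimension count of Sontag (2002) and Amir et al. (2023).

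Our results concern exact gradients and analytic networks, so they do not cover minibatch noise or ReLU activations. The rate in Part 3 is not explicit. When $u$ is not affine and $\varepsilon>0$, staying in $B$ is a hypothesis, except near the stable equilibria.

## Appendix A: Proof of Proposition 1

We prove the three parts in order. Throughout, $\rho$ is chosen small first, and $c_0$ is chosen small afterwards. Constants $C'$ may depend on $P,\lambda,\alpha,\beta$ and on a reference point $\bar w$, but not on the trajectory.

### A.1 Proof of Part 1

After a linear change of $u$, we may assume that $U=u'(\theta^*)$ satisfies $UU^\top=I$. Put $e=\mu_\psi(Q_\theta-P)$ and $u_t=u(\theta_t)$.

A smooth kernel has a smooth feature map. Hence $e$ and $\mu_\psi(P)$ are smooth, and their derivatives of each order are bounded uniformly in $P$. The losses are analytic, being integrals of analytic functions over compact sets. Since $\mu_\psi(Q_\theta-Q_{\theta^*})$ vanishes on $\{u=0\}$,

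$$
\|\partial_\psi^je\|\le C(|u|+\varepsilon)\qquad(j\le2,\ \psi\in\Psi_\delta). \tag{S1}
$$

By Assumption 2(a), $\partial_\theta e|_{\theta^*}=J_\psi U$ with $J_\psi$ injective. The matrices $H_\psi=2J_\psi^*J_\psi$ are bounded and uniformly positive definite on $\Psi_\delta$. On $B$ we have

$$\partial_\theta e=J_\psi U+O(\rho),\qquad e=J_\psi u+O(\rho|u|+\varepsilon).$$

It follows that

$$\nabla_\theta L_G=U^\top H_\psi u+O(\rho|u|+\varepsilon).$$

If $\theta_t\in B$, then $|\theta_{t+1}-\theta^*|\le2\rho$, so

$$
u_{t+1}-u_t=(U+O(\rho))(\theta_{t+1}-\theta_t). \tag{S2}
$$

Therefore $u_{t+1}=(I-\alpha H_{\psi_t})u_t+\alpha\,O(\rho|u_t|+\varepsilon)$. For small $\rho$ and $c_0$, this gives

$$
|u_{t+1}|\le(1-c\alpha)|u_t|+c\alpha K\varepsilon . \tag{S3}
$$

Iterating proves the stated bound.

If $u$ is affine, Assumption 2(b) makes $\nabla_\theta L_G$ orthogonal to $\ker U$. Then $|\theta_t-\theta_0|=|u_t-u_0|$. For $|\theta_0-\theta^*|\le c_0$, induction gives $|\theta_t-\theta^*|\le(3+K)c_0<\rho$.

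Now let $\varepsilon=0$. Since $\psi_t\in\Psi$, the projection gives $|\psi_{t+1}-\psi_t|\le2\beta|\nabla_\psi L_D(w_t)|$. By (1) and (S1),

$$|\theta_{t+1}-\theta_t|\le C\alpha|u_t|,\qquad|\psi_{t+1}-\psi_t|\le C\beta(1+\ell)|u_t|.$$

The generator therefore travels at most $C|u_0|$, and stays in $B$ if $|\theta_0-\theta^*|\le c_0$. Summing the tails gives

$$|w_t-w_\infty|\le C\big(1+(1+\ell)\beta/\alpha\big)(1-c\alpha)^t|u_0|. \qquad∎$$

The case $\varepsilon=0$ did not use Assumption 2(b). Its last bound is uniform as $\alpha,\beta\to0$ at a fixed ratio. If $\Psi$ is a small ball around a given discriminator, the constraint is inactive for trajectories starting near its center with $u_0$ small. Convergence of the Euler scheme then gives exponential stability of the unconstrained gradient flow.

### A.2 Proof of Part 2

By Assumption 2(b), we may regard the losses as functions of $(u,\psi)$.

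**Lemma A.1.** *After adjusting $c$ and $K$, there is an analytic map $\hat u$ on $\Psi_\delta$ with $|\hat u|\le K\varepsilon$ and $\|\hat u'\|\le C\varepsilon$ such that, for $y=u-\hat u(\psi)$:*

1. *On $B$, the gradient $\nabla_\theta L_G$ vanishes exactly when $y=0$, and $|\nabla_\theta L_G|\le C|y|$.*
2. *If $\theta_t\in B$, then $u_{t+1}=u_t-\alpha M_ty_t$, where $\|M_t\|\le C$ and $\|I-\alpha M_t\|\le1-c\alpha$.*
3. *For $|u|\le2K\varepsilon$,*
$$|\nabla_\psi L_D|+\|\nabla_\psi^2L_D\|\le C\ell\varepsilon,\qquad\|\partial_u\nabla_\psi L_D\|\le C\ell .$$
*In particular, $|g|+\|g'\|\le C\ell\varepsilon$.*

*Proof.* On the ball $|u|\le2\rho$, which contains $u(B)$, we have $\nabla_u^2L_G=H_\psi+O(\rho+\varepsilon)$. Also $|\nabla_uL_G(0,\psi)|\le C\varepsilon$. Strong convexity gives a unique critical point $\hat u=O(\varepsilon)$, which is analytic by the implicit function theorem. Moreover,

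$$\nabla_uL_G=(H_\psi+O(\rho+\varepsilon))\,y,\qquad \nabla_\theta L_G=u'(\theta)^\top\nabla_uL_G .$$

Together with (S2), this proves the first two claims.

For $|u|\le2K\varepsilon$, differentiate $L_G=\|e\|^2$ and $R=-\langle\mu_\psi(P),e\rangle$ and use (S1). The first and second $\psi$-derivatives are $O(\varepsilon^2)$ for $L_G$ and $O(\varepsilon)$ for $R$. The mixed derivative is $O(\varepsilon)$ for $L_G$ and $O(1)$ for $R$. Hence

$$\hat u'=-(\nabla_u^2L_G)^{-1}\partial_\psi\nabla_uL_G=O(\varepsilon),$$

and (1) gives the third claim. ∎

A vector $\nu$ is a *proximal normal* to a closed set at $w$ if $w$ is a nearest point of the set to $w+a\nu$ for some $a>0$. We use the following form of the Łojasiewicz inequality.

**Lemma A.2** (Bolte et al., 2007, Theorem 3.1, applied to $V$ plus an indicator function). *Let $E$ be closed and semialgebraic, and let $V$ be analytic near $\bar w\in E$. There are $\kappa\in(0,1)$ and $C'$ such that*

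$$|V(w)-V(\bar w)|^\kappa\le C'|\nabla V(w)+\nu|$$

*for every $w\in E$ near $\bar w$ and every proximal normal $\nu$ to $E$ at $w$.*

*Proof of Part 2.* By (S3), a trajectory that stays in $B$ enters the region $|u|\le2K\varepsilon$ and never leaves it. We work in this region and define

$$V(w)=\Pi(\psi)+\frac\ell\varepsilon\,|y|^2,\qquad V_t=V(w_t),\qquad\Delta_t=\psi_{t+1}-\psi_t .$$

*Descent.* Comparing $\psi_{t+1}$ with $\psi_t$ in the projection gives

$$\langle\nabla_\psi L_D(w_t),\Delta_t\rangle\le-|\Delta_t|^2/(2\beta).$$

In particular, $|\Delta_t|\le C\beta\ell\varepsilon<\delta$ by (4). The segment $[\psi_t,\psi_{t+1}]$ thus lies in the interior of $\Psi_\delta$, and Lemma A.1 yields

$$\Pi(\psi_{t+1})-\Pi(\psi_t)\le-\frac{|\Delta_t|^2}{2\beta}+C\ell|y_t||\Delta_t|+C\ell\varepsilon|\Delta_t|^2 .$$

The lemma also gives $|y_{t+1}|\le(1-c\alpha)|y_t|+C\varepsilon|\Delta_t|$. By convexity of the square,

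$$|y_{t+1}|^2\le(1-c\alpha)|y_t|^2+C\varepsilon^2|\Delta_t|^2/\alpha .$$

Combine these bounds and apply Young's inequality to the cross term:

$$
V_{t+1}-V_t\le-\frac{c\alpha\ell}{2\varepsilon}|y_t|^2-\Big(\frac1{2\beta}-\frac{C\ell\varepsilon}\alpha\Big)|\Delta_t|^2 .
$$

By (4), the last bracket is at least $1/(4\beta)$. With $\sigma_t=|y_t|+|\Delta_t|$, we conclude that

$$
\sigma_t^2\le C'(V_t-V_{t+1}),\qquad|w_{t+1}-w_t|\le C'\sigma_t . \tag{S4}
$$

*Approximate stationarity.* The vector $\nu_{t+1}=-\nabla_\psi L_D(w_t)-\Delta_t/\beta$ is a proximal normal to $\Psi$ at $\psi_{t+1}$, and

$$
|y_{t+1}|+|\nabla_\psi L_D(w_{t+1})+\nu_{t+1}|\le C'\sigma_t . \tag{S5}
$$

Since $|\nabla V-(0,\nabla_\psi L_D)|\le C'|y|$, we also have $|\nabla V(w_{t+1})+(0,\nu_{t+1})|\le C'\sigma_t$.

*Finite length.* Let $\bar w$ be either a cluster point of the trajectory or an optimal point. In both cases $V_t\ge V(\bar w)$. Apply Lemma A.2 with $E=\mathbb R^p\times\Psi$ on a neighborhood $\mathcal O$ of $\bar w$, and put $h_t=(V_t-V(\bar w))^{1-\kappa}$. If $w_t\in\mathcal O$, then (S4) and concavity give

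$$\sigma_t^2\le C'(V_t-V(\bar w))^\kappa(h_t-h_{t+1})\le C'\sigma_{t-1}(h_t-h_{t+1}).$$

Hence $2\sigma_t\le\sigma_{t-1}+C'(h_t-h_{t+1})$. As long as $w_{T+1},\dots,w_{T'}\in\mathcal O$, summation gives

$$
\sum_{t=T}^{T'}\sigma_t\le2\sigma_T+C'h_T\le C'\big[(V_T-V(\bar w))^{1/2}+h_T\big].
$$

The right side tends to zero as $w_T\to\bar w$. By (S4) and induction, a trajectory that comes sufficiently close to $\bar w$ remains in $\mathcal O$, and its remaining length is as small as we wish.

Taking $\bar w$ to be a cluster point proves finite length and convergence. An optimal point has a neighborhood on which $\theta\in B$ and $|u|\le2K\varepsilon$, so the same bound proves its stability. It is an equilibrium because (S4) forces $\sigma_0=0$ when $w_0=\bar w$. ∎

### A.3 Proof of Part 3

We first show that moving the training points perturbs the gradients in every direction. We then deduce the exponential rate from transversality.

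**Lemma A.3** (Ax, 1971, Theorem 3). *Let $f_1,\dots,f_N$ be analytic functions on a connected open set that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.*

**Lemma A.4.** *Under Assumption 3, let $\dot k=\partial_{\dot v}k_\psi$ with $\dot v\ne0$. Write $\dot k_{ab}$ for its mixed derivative in coordinate $a$ of the first argument and coordinate $b$ of the second. For some $a,b$, the functions $\dot k_{ab}(\cdot,x')$, $x'\in\mathcal X^\circ$, span an infinite-dimensional space.*

*Proof.* Suppose not. Integrating first in $x$ and then in $x'$ over the convex set $\mathcal X^\circ$ shows that all the functions $\dot k(\cdot,x')$ lie in one finite-dimensional space $E$ of analytic functions.

Rescale $D$ so that the bandwidth is one. Put $\dot D=\partial_{\dot v}D_\psi$ and

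$$f_{x'}(x)=\langle Dx,Dx'\rangle,\qquad h_{x'}(x)=\langle Dx-Dx',\dot Dx-\dot Dx'\rangle .$$

Then

$$\dot k(\cdot,x')=-h_{x'}\,e^{-|D(\cdot)|^2/2}\,e^{-|Dx'|^2/2}\,e^{f_{x'}} .$$

Let $\mathbb K$ be the field generated over $\mathbb C$ by a basis of $E$, the components of $D$ and $\dot D$, and $e^{-|D(\cdot)|^2/2}$. It has finite transcendence degree. It contains $f_{x'}$ and $e^{f_{x'}}$ for every $x'$ in the open set $Y=\{x':h_{x'}\not\equiv0\}$.

Since $\dot k\not\equiv0$, the set $Y$ is nonempty and $D$ is nonconstant. By analyticity, $D(Y)$ is uncountable. If $f_{x'}-f_{x''}$ is constant, comparing its values at $x'$ and $x''$ gives $|Dx'-Dx''|^2=0$. So the functions $f_{x'}$, $x'\in Y$, form uncountably many classes modulo constants. They therefore contain arbitrarily large families that are $\mathbb Q$-linearly independent modulo constants. This contradicts Lemma A.3. ∎

The next lemma is the dimension count of Sontag (2002) and Amir et al. (2023).

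**Lemma A.5.** *Let $T$ and $\Omega$ be open subsets of Euclidean spaces, with $\Omega$ connected. Let $f:T\times\Omega\to\mathbb R$ be analytic, with $f(t,\cdot)\not\equiv0$ for every $t$. If $N>\dim T$, then for almost every $(\omega_1,\dots,\omega_N)\in\Omega^N$, no $t$ satisfies $f(t,\omega_i)=0$ for all $i$.*

*Proof.* At a common zero, $f(t,\cdot)$ vanishes to finite order at each $\omega_i$. So some $\omega$-derivative $f_i$ of $f$, possibly $f$ itself, vanishes at $(t,\omega_i)$ and has nonzero $\omega$-gradient there. For each choice of $f_1,\dots,f_N$, these conditions define a submanifold of $T\times\Omega^N$ of codimension $N$. Its dimension is less than $\dim\Omega^N$, so its projection to $\Omega^N$ is null. There are only countably many choices. ∎

Cover $\Psi$ by finitely many open coordinate boxes, each relatively compact in a chart of Assumption 3 and contained in $\Psi_\delta$. Fix one such box. On it, the losses depend on $\zeta=(u,v)$, with $|u|<2\rho$, and on the training set $\mathbf x\in(\mathcal X^\circ)^n$. Put

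$$\Xi(\mathbf x,\zeta)=(\nabla_uL_G,\nabla_vL_D).$$

**Lemma A.6.** *For almost every $\mathbf x$, the derivative $\partial_{\mathbf x}\Xi(\mathbf x,\zeta)$ is surjective for every $\zeta$.*

*Proof.* Surjectivity fails exactly when there is $\dot\zeta=(\dot u,\dot v)\ne0$ such that

$$\nabla_{\mathbf x}F=0,\qquad\text{where }F=\partial_{\dot u}L_G+\partial_{\dot v}L_D .$$

Let $N=2p+2q+1$. The pair $(\zeta,\dot\zeta)$ has fewer than $N$ coordinates, and $n\ge2N^2$.

*Case $\dot v=0$.* Here $\nabla_{x_i}F=-\frac2n\nabla f(x_i)$, where

$$f(x)=\langle\phi(D_\psi x),\partial_{\dot u}\mu_\psi(Q_u)\rangle.$$

This function is not constant on $\mathcal X$. Indeed, with $f$ held fixed, the derivative of $\int f\,dQ_u$ in direction $\dot u$ is $\|\partial_{\dot u}\mu_\psi(Q_u)\|^2>0$. Lemma A.5, applied to $|\nabla f|^2$, excludes this case for almost every $\mathbf x$.

*Case $\dot v\ne0$.* Only the term $\lambda\,\mathbb E_{P\otimes P}\dot k$ in $F$ couples two training points. Thus

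$$\nabla_{x_i}\nabla_{x_j}F=\frac{2\lambda}{n^2}\big[\dot k_{ab}(x_i,x_j)\big]_{a,b}\qquad(i\ne j).$$

By Lemma A.4, for every $(v,\dot v)$ with $\dot v\neq0$, the analytic function

$$\sum_{a,b}\Big(\det\big[\dot k_{ab}(x_i,x_j')\big]_{i,j\le N}\Big)^2$$

of $2N$ points is not identically zero. Apply Lemma A.5 to $N$ disjoint groups of $2N$ training points. Since $\lambda\neq0$, for $\mathbf x$ outside a null set the Hessian $\nabla_{\mathbf x}^2F$ has rank at least $N$ for all $(\zeta,\dot\zeta)$ with $\dot v\ne0$.

Consider a solution $(\mathbf x,\zeta,\dot\zeta)$ of $\nabla_{\mathbf x}F=0$ at which this rank bound holds. Some $N$ of the equations have independent differentials there. All nearby solutions thus lie in a submanifold of codimension $N$, whose dimension is less than $nm$. Countably many of these submanifolds cover all such solutions, and their projections to $\mathcal X^n$ are null. ∎

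*Proof of Part 3.* We use two facts about globally subanalytic sets (van den Dries and Miller, 1996). Such a set is a finite disjoint union of globally subanalytic embedded analytic manifolds. If it is nonempty, its frontier, meaning its closure minus itself, has smaller dimension.

*Transversality.* In the fixed box, partition the set of admissible values of $v$ into finitely many such manifolds $S$. Define

$$\mathcal C_S=\{(v,0,\nu):v\in S,\ \nu\perp T_vS\},\qquad\Gamma_{\mathbf x}(\zeta)=(v,\nabla_uL_G,\nabla_vL_D).$$

The manifold $\mathcal C_S$ is globally subanalytic and has codimension $\dim\zeta$. Its frontier is a finite union of manifolds of larger codimension.

The map $(\mathbf x,\zeta)\mapsto\Gamma_{\mathbf x}(\zeta)$ is a submersion on the open set where $\partial_{\mathbf x}\Xi$ is surjective. By Lemma A.6 and the parametric transversality theorem, for almost every $\mathbf x$ the map $\Gamma_{\mathbf x}$ is transverse to every $\mathcal C_S$ and misses every frontier. Fix a training set with this property in all the boxes.

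For each $\bar\zeta$ and each $S$, either $\Gamma_{\mathbf x}(\bar\zeta)$ has positive distance from $\mathcal C_S$, or

$$
\Gamma_{\mathbf x}(\bar\zeta)\in\mathcal C_S\quad\text{and}\quad|\zeta-\bar\zeta|\le C'\operatorname{dist}(\Gamma_{\mathbf x}(\zeta),\mathcal C_S)\ \text{ for }\zeta\text{ near }\bar\zeta. \tag{S6}
$$

The inequality holds because local defining equations of $\mathcal C_S$, composed with $\Gamma_{\mathbf x}$, form a local diffeomorphism.

*Geometric convergence.* Let $\bar w$ be the limit of a trajectory or an optimal point, with coordinates $\bar\zeta$ in some box. Suppose that $w_t$ and $w_{t+1}$ are close to $\bar w$, so that $\sigma_t$ is small. Let $S$ be the manifold containing $v_{t+1}$.

A proximal normal is orthogonal to every submanifold of $\Psi$ through its base point. Hence $(\partial\psi/\partial v)^\top\nu_{t+1}$ is orthogonal to $T_{v_{t+1}}S$. By (S5),

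$$\operatorname{dist}(\Gamma_{\mathbf x}(\zeta_{t+1}),\mathcal C_S)\le C'\sigma_t .$$

There are finitely many $S$, so sufficiently near $\bar w$ only the alternative (S6) can occur. It gives $|\zeta_{t+1}-\bar\zeta|\le C'\sigma_t$.

In the box, $V$ depends only on $\zeta$, because the losses and $\hat u$ do not depend on $s$ and $\partial_s\Pi=\partial_sL_D=0$. At $\bar\zeta$ its gradient is $(0,\nabla_vL_D)$. By the first statement in (S6), $\bar\zeta$ is a critical point of $V$ restricted to $\mathbb R^r\times S$. Taylor's formula on this manifold and (S4) give

$$
V_{t+1}-V(\bar w)\le C'\sigma_t^2\le C'(V_t-V_{t+1}). \tag{S7}
$$

Thus $V_t-V(\bar w)$ contracts by the factor $C'/(1+C')$ at each step near $\bar w$. By (S4), the step lengths decay geometrically, and so does $|w_t-w_\infty|$.

*Exponential stability.* Let $\bar w$ be optimal and let $w_0$ be close to it. By stability, (S7) holds for all $t\ge0$. Its first inequality at $t=0$, followed by the contraction, gives $|w_t-w_\infty|\le C'\tau^t\sigma_0$ for some $\tau<1$. It remains to show that $\sigma_0\le C'|w_0-\bar w|$.

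This is clear for $|y_0|$. Put $b=\psi_1-\bar\psi$. Comparing $\psi_1$ with $\bar\psi$ in the projection gives

$$|b|^2\le2\langle\psi_0-\bar\psi-\beta\nabla_\psi L_D(w_0),b\rangle\le C'|w_0-\bar w||b|-2\beta\langle g(\bar\psi),b\rangle .$$

Since $\bar\psi$ minimizes $\Pi$ on $\Psi$, Lemma A.1 gives $-\langle g(\bar\psi),b\rangle\le C\ell\varepsilon|b|^2$. By (4), the last term above is at most $|b|^2/2$. Hence $|b|\le C'|w_0-\bar w|$, and the same bound follows for $|\Delta_0|$. ∎

## Appendix B: Proof of Proposition 2

Since $\Psi$ is convex, the equilibrium conditions are equivalent to

$$u=\hat u(\psi),\qquad\psi=\operatorname{Proj}_\Psi\big(\psi^\circ-g(\psi)/\gamma\big).$$

By Lemma A.1, the last map is a contraction when $C_1$ is large. Its unique fixed point satisfies $|\bar\psi-\psi^\circ|\le C\ell\varepsilon/\gamma$. Setting $\bar u=\hat u(\bar\psi)$ proves the first claim.

By (S3), we may assume $|u_t|\le2K\varepsilon$. Put $a_t=|u_t-\bar u|$ and $b_t=|\psi_t-\bar\psi|$. We have

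$$u_{t+1}-\bar u=(I-\alpha M_t)(u_t-\bar u)+\alpha M_t(\hat u(\psi_t)-\bar u).$$

Lemma A.1 and the nonexpansiveness of the projection give

$$a_{t+1}\le(1-c\alpha)a_t+C\alpha\varepsilon b_t,\qquad b_{t+1}\le(1-\beta\gamma)b_t+C\beta\ell(a_t+\varepsilon b_t).$$

With these constants, let $m_t=\max\{c\,a_t/(2C\varepsilon),\,b_t\}$. The first entry at time $t+1$ is at most $(1-c\alpha/2)m_t$. The second is at most

$$\big(1-\beta\gamma+C(1+2C/c)\beta\ell\varepsilon\big)m_t\le(1-\beta\gamma/2)m_t$$

when $C_1$ is large. So $m_t$ decays at the stated rate.

Finally, $|\theta_{t+1}-\theta_t|\le C\alpha|y_t|\le C\alpha\varepsilon m_t$. Hence $\theta_t$ converges at the same rate, and its total displacement is at most a fixed multiple of $m_0$. A trajectory starting sufficiently near an interior equilibrium therefore stays in $B$, and exponential stability follows. ∎

## Appendix C: Discussion on Assumption 2

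**For embeddings, the assumption concerns only the generator.** Let $k$ be Gaussian, and let $D_\psi$ be an injective immersion near $\mathcal X$. Then $\partial_{\dot\theta}\mu_\psi(Q_\theta)$ is the convolution of a Gaussian with the pushforward under $D_\psi$ of the compactly supported Schwartz distribution $\partial_{\dot\theta}Q_\theta$. By Fourier transformation, it vanishes exactly when this pushforward does. Every smooth function agrees near $\mathcal X$ with a smooth function of $D_\psi$, so this happens exactly when $\partial_{\dot\theta}Q_\theta=0$. The null space in (a) is thus the same for all such discriminators.

**Condition (a) is needed even in the realizable case.** Take $G_\theta\equiv\theta^2$, $P=\delta_0$, the Gaussian kernel and the identity discriminator. Then $L_G=2-2e^{-\theta^4/2}$, so $\theta_{t+1}=\theta_t-4\alpha\theta_t^3e^{-\theta_t^4/2}$. Convergence to $0$ has order $t^{-1/2}$ and is not exponential.

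**Condition (b) is needed without realizability.** Take $G_\theta\equiv(\theta_1,\theta_1\theta_2)$ with the same kernel and the identity discriminator. Condition (a) holds at $\theta^*=0$ with $u=\theta_1$. For $P=\delta_{(\xi,\xi)}$ with $\xi\ne0$, the critical points of $L_G$ are those of $(\theta_1-\xi)^2+(\theta_1\theta_2-\xi)^2$. These are $(\xi,1)$ and $(0,-1)$. There is no equilibrium near $\theta^*$, however small $\xi$ is.
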